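# Learning the Depth of a Discrete Latent Hierarchy Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification theory of Kong et al. (2024) for discrete latent hierarchies asks every latent group with $k$ states to have pure children, and further neighbors, with at least $k+1$ states. We show that no general learning algorithm survives when $k+1$ is lowered to $k$. Our models are stacks of equally wide levels of binary variables, each with two parents and an arbitrary conditional table. For a fixed width, deciding whether a rational distribution comes from such a stack is equivalent to the halting problem, even if the wiring is known. Already at width three, every added level produces new distributions on an open set of non-degenerate parameters. If the top-to-bottom table has determinant bounded away from zero, the worst-case error of using only $L$ layers is $\Theta(L^{-2})$. With noisy indicators, $n$ samples can therefore certify a depth of order $n^{1/4}$, and no more.

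## 1 Introduction

Kong et al. [1] model concepts as discrete latent variables in a causal hierarchy and give conditions for recovering its graph from non-negative ranks of probability tables. Their main graphical requirement is a surplus of states. A latent atomic cover with $k$ states must have pure children with at least $k+1$ states, and other neighbors with at least $k+1$ states. Their minimal-graph operator also merges away certain latent children that have exactly as many states as their parents.

For a chain of single variables of equal size, merging loses nothing, because a product of stochastic matrices is stochastic. One might hope that stacks of equally large *groups* collapse in a similar way. The surplus could then be dropped at the price of a stronger merging operator. This suggests a question.

> *What can be learned about a hierarchy whose levels all have the same number of states?*

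We show that such stacks never collapse, and that no algorithm can recognize their distributions. Our contributions are the following.

- **Every level is visible.** At each width $w\ge3$, the model with $L+1$ layers strictly contains the model with $L$ layers. We determine the order of the approximation error (Theorem 4.2).
- **Membership is undecidable.** At a fixed larger width, no algorithm decides whether a table has finite depth. No computable function of the table's bit length bounds that depth (Theorem 4.3).
- **Both results persist under noisy measurement.** The observed law may be strictly positive, and the sample cost of certifying more than $L$ layers has order $L^4$ (Corollary 4.4).

## 2 Related Work

**Latent hierarchical models.** The conditions of [1] adapt rank-based conditions for linear models [2, 3]. Gu and Dunson [4] identify binary pyramids whose levels widen toward the data. These results do not cover long stacks of equal width. When latent state spaces are unrestricted, a fixed set of observed variables has only finitely many marginal models [5]. Theorem 4.2 gives infinitely many on six observed bits when the latent variables are binary. Grillo and Montúfar [6] prove a generic depth hierarchy for ReLU networks, where one observes a function on a continuum.

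**Products of stochastic matrices.** The closest results bound the number of factors. They cover suitable generators on two or three states [7], embeddable $3\times3$ matrices [8], and sigmoid belief networks with one extra unit per level [9]. Spare states make every stochastic matrix implementable [10]. Strict hierarchies in the number of rounds are known for local quantum operations with classical communication [11], and an inverse-square rate is known for the information cost of AND [12]. Our exponent two reflects the order barrier for splitting methods with positive time steps [13]. Our lower bound must also handle competitors that choose their own generators and encodings.

**Undecidability.** Undecidability results for matrix products [14, 15] and matrix exponentials [16] prescribe the allowed generators. Those for conditional independence [17] let the alphabets grow. In our problem the alphabets are binary, the dimension is fixed, and all local tables are allowed, so the observed table itself must enforce the program. We use Minsky's counter machines [18] and the idea of running a machine at geometrically shrinking scales [19]. We know of no earlier undecidability result for this class of models.

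## 3 Equal-Width Hierarchical Models

**Data-generating process.** Fix $w\ge3$ and let $V=\mathbb F_2^w$. The levels $z^0,\dots,z^L$ take values in $V$. A *wiring* gives each index $j$ two distinct parents $p(j),p'(j)$ in the preceding level. A *layer* is a stochastic matrix

$$Q(x,y)=\prod_{j=1}^w q_j\big(y_j\mid x_{p(j)},x_{p'(j)}\big),\qquad x,y\in V.$$

The tables $q_j$ are arbitrary, may ignore a parent, and may differ between layers. The *ring* wiring gives $j$ the parents $j$ and $j+1$ modulo $w$.

As in [1], observed variables need not be leaves. We first observe $z^0$ and $z^L$, with $z^0$ of full support. The data then determine the conditional table $P=Q_1\cdots Q_L$. Section 4.4 observes only leaves.

**Objectives.** Given $P$, we ask whether some hierarchy generates it, and how many layers are needed.

## 4 Limits of Identification for Equal-Width Models

**Additional notations.** The norm $\|\cdot\|$ is the largest absolute row sum. Constants depend only on $w$, and on $\delta$ where it appears.

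### 4.1 General Conditions

**Condition 4.1 (Wirings).** Each layer takes its wiring from a fixed family that contains the ring.

Let $\mathcal M_L$ be the set of products of $L$ such layers, and let $\mathcal M_\infty=\bigcup_{L\ge1}\mathcal M_L$. Each $\mathcal M_L$ is compact and semialgebraic over $\mathbb Q$. The identity is a layer, so $\mathcal M_L\subseteq\mathcal M_{L+1}$. The *depth* of $P$ is the least $L$ with $P\in\mathcal M_L$.

**Discussion on the condition.** If the family is the ring alone, the graph is known up to one integer. If it contains all wirings, our lower bounds apply to every multi-level binary DAG of width at most $w$ and in-degree at most two. The graphs have no triangles. In the ring, each latent level has $2^w$ states, and so do its pure children and its parents. Both counts are one short of the requirement in [1].

### 4.2 Every Level Is Visible

**Remarks on the problem.** For linear maps, sparse layers stop adding anything at a bounded depth. Gaussian elimination writes every $w\times w$ matrix as a product of $O(w^2)$ matrices with at most two nonzero entries per row. Discrete layers behave differently.

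**Theorem 4.2 (Depth Hierarchy).** *Assume Condition 4.1, and let $w\ge3$ and $0<\delta\le2/3$. There are $c,C>0$ such that, for every $L\ge1$,*

$$\frac{c}{L^2}\ \le\ \sup_{P\in\mathcal M_\infty,\ |\det P|\ge\delta}\operatorname{dist}(P,\mathcal M_L)\ \le\ \frac{C}{L^2}.$$

*Moreover, for every $L\ge2$, some graph with $L$ layers has a nonempty open set of strictly positive parameters whose tables have depth exactly $L$.*

With independent root variables, almost all parameters in this open set satisfy the non-degeneracy and faithfulness conditions of [1]; see [20] for faithfulness.

**Proof sketch.** A layer with large determinant is close to a permutation. With two binary parents per variable, that permutation must be affine. After relabeling, every layer is therefore built from a finite list of elementary moves. We choose a target that permits essentially two moves and requires them to advance at equal speed. A finite stack can only follow a staircase, and two table entries measure its squared distance from the diagonal. The upper bound compresses groups of layers while preserving their expansion to second order. See Appendices A1 and A2.

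### 4.3 Undecidability of Membership

**Remarks on the problem.** For each fixed $L$, membership in $\mathcal M_L$ is decidable by Tarski's theorem. The issue is whether a search over $L$ can know when to stop.

**Theorem 4.3 (Undecidability).** *There is a constant $w_0$ such that, for every fixed $w\ge w_0$ and every family satisfying Condition 4.1, the set of rational matrices in $\mathcal M_\infty$ is many-one equivalent to the halting problem. This remains true for inputs with $|\det P|\ge2/3$. No computable function of the bit length bounds the depth of the rational members of $\mathcal M_\infty$.*

**Proof sketch.** The zeros of the target force every layer to perform at most one of finitely many moves, for some real duration. The inequality $e^y+e^{-y}\ge2$ lets the target also enforce linear equations on the accumulated durations whenever a given move is used. These equations drive a counter machine whose scale halves at each instruction. A finite stack can finish only if the machine halts.

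The reduction must output the *entire* table without knowing the computation. We show that every sufficiently small computation can be extended to have one fixed rational matrix. See Appendix A3.

### 4.4 Noisy Indicators

Now make all levels latent. Give each bit of $z^0$ and $z^L$ three binary pure children, and observe only these $6w$ indicators. Let $\mathcal N_L$ be the set of resulting laws, allowing any law for $z^0$ and any indicator tables.

Write $\operatorname{obs}(P)$ for the law obtained when $z^0$ is uniform, the top-to-bottom table is $P$, and each indicator copies its parent with error probability $1/10$. This law is strictly positive. Call a test *valid for $L$* if it rejects each law in $\mathcal N_L$ with probability at most $0.05$.

**Corollary 4.4.** *Assume Condition 4.1.*

1. *For invertible $P$, we have $\operatorname{obs}(P)\in\mathcal N_L$ if and only if $P\in\mathcal M_L$. Hence, for $w\ge w_0$, membership of a strictly positive rational law in $\bigcup_L\mathcal N_L$ is undecidable.*
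2. *For every $L$, there is $P\in\mathcal M_\infty$, generated by strictly positive tables and with $\det P\ge2/3$, such that a valid test rejects $\operatorname{obs}(P)$ with probability at least $0.95$ from $O(L^4)$ samples.*
3. *For every $P\in\mathcal M_\infty$ with $|\det P|\ge\delta$, any valid test needs $\Omega(L^4)$ samples to do so.*

## 5 Interpretations for Rank-Based Learning

**Ranks and merging operators.** On a fixed set of observed variables, the ranks and non-negative ranks of all marginal tables form only finitely many patterns. By Theorem 4.2, they cannot determine depth. Likewise, an operator that reduces all equal-width stacks to finitely many graphs must change the model of some stack. Theorem 4.3 shows that replacing ranks with other computable statistics cannot give a complete membership test.

**The role of equal width.** The two neighboring regimes are simple.

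**Proposition 5.1.** *If widths must increase strictly from top to bottom, membership is decidable. If the end levels have width $w$ and interior levels may have width $w+2$, with arbitrary two-parent wirings, then every stochastic matrix on $V$ has depth $O(w4^w)$.*

## 6 Conclusion

The surplus condition of [1] cannot simply be lowered by one state. Equal-width hierarchies carry unbounded structure in a table of fixed size, and recognizing their tables is undecidable.

**Limitations:** Theorem 4.3 concerns exact membership. Its positive instances use hidden tables with zeros, and we do not prove undecidability when all hidden tables must be strictly positive. Theorem 4.2 does cover such tables. The proofs use binary variables with two parents, and we have not optimized $w_0$.

# Appendix

## A1 A Normal Form for Layers

A *move* is a pair $\mu=(v,H)$, where $H\subset V$ is an affine subspace of codimension two and $(H+v)\cap H=\varnothing$. It is *enabled* on $H$. Let $F_\mu$ be the matrix of the map that adds $v$ on $H$ and fixes all other states. Put $X_\mu=F_\mu-I$. Then $X_\mu^2=-X_\mu$, and

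$$E_\mu(u):=e^{uX_\mu}=e^{-u}I+(1-e^{-u})F_\mu .$$

A *step* assigns a duration $u_\mu\ge0$ to every move. We require that, at each state, the enabled moves of positive duration have linearly independent directions. From state $x$, each enabled move fires independently with probability $1-e^{-u_\mu}$, and the directions of the fired moves are added to $x$.

By coupling, setting $u_\mu$ to zero changes the step by at most $2u_\mu$ in norm. Such errors add at most linearly in a product of stochastic matrices.

**Lemma A1.** *Let $P=Q_1\cdots Q_L$ be a product of layers with $|\det P|\ge2/3$. There are affine permutation matrices $\Pi_0=I,\Pi_1,\dots,\Pi_L$ such that each $R_t=\Pi_{t-1}Q_t\Pi_t^{-1}$ is a step. Thus $P=R_1\cdots R_L\Pi_L$. Write $U_\mu=\sum_tu_\mu(t)$ for the total durations.*

*(a) We have $U_\mu\le-\log|\det P|$.*

*(b) Replacing the positive durations of $R_t$ by any non-negative values gives a step $R'_t$ for which $\Pi_{t-1}^{-1}R_t'\Pi_t$ is a layer with the wiring of $Q_t$.*

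*(c) Suppose all $P(x,x)>1/3$. Then $\Pi_L=I$, and $R_t(x,y)>0$ implies $P(x,y)>0$. Also, $U_{(v,H)}\le\frac32P(x,x+v)$ for every $x\in H$.*

*Proof.* Let $Q$ be one of the layers. Sample one state independently from each row. The permanent of $Q$ is the probability that the samples are distinct. Given the other samples, at most one value of the sample from row $x$ achieves this. Therefore

$$|\det Q|\le\operatorname{per}Q\le\max_yQ(x,y)\le1 .$$

In particular, every layer has $|\det Q|\ge2/3$. Let $\pi(x)$ be the unique maximizer in row $x$. If $\pi(x)=\pi(x')$ with $x\ne x'$, then $\operatorname{per}Q\le1-4/9<2/3$. So $\pi$ is a bijection.

The bit $\pi(x)_j$ is the more likely value under $q_j$, so it depends only on the two parents of $j$. It is balanced because $\pi$ is a bijection. All six balanced functions of two bits are affine. Hence $\pi$ is affine.

Put $\varphi_t=\pi_t\circ\cdots\circ\pi_1$, and let $\Pi_t$ be its matrix. Layer $t$ applies $\pi_t$ and then flips the output bits independently. In the coordinates $x^t=\varphi_t^{-1}(z^t)$, flipping bit $j$ adds a vector $v_j$, and these vectors form a basis.

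The flip probability is at most $1/3$. It is constant on each of the four codimension-two subspaces $H$ obtained by fixing the parents of $j$. The function $\varphi_t(x)_j$ is constant on $H$ and changes when $v_j$ is added. Thus $(v_j,H)$ is a move and $R_t$ is a step. Each of these $4w$ moves corresponds to its own table entry, which proves (b).

For $x\in H_\mu$, independence of the directions gives

$$e^{-u_\mu(t)}\ge R_t(x,x)\ge|\det Q_t| .$$

Multiplying over $t$ proves (a).

The bound $R_t(x,x)\ge|\det Q_t|$ holds at every state, so $P(x,\varphi_L(x))\ge2/3$. Under the hypothesis of (c), this forces $\varphi_L(x)=x$. Counting trajectories with exactly one jump gives

$$P(x,y)\ge\sum_tR_t(x,y)\prod_{s\ne t}|\det Q_s|\qquad(y\ne x).$$

This proves the claim about supports. For $\mu=(v,H)$ and $x\in H$, we have

$$R_t(x,x+v)\ge(e^{u_\mu(t)}-1)R_t(x,x)\ge u_\mu(t)|\det Q_t|.$$

Hence $P(x,x+v)\ge|\det P|\,U_\mu$. ∎

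**Lemma A2.** *Every affine permutation and every $E_\mu(u)$ is a product of $O(1)$ ring layers.*

*Proof.* A ring layer can negate a bit or add bit $j+1$ to bit $j$. Repeated commutators of the additions give all elementary transvections. These layers therefore generate the finite affine group.

In suitable affine coordinates, any move has $v=e_1$ and $H=\{x_1=x_2=0\}$. In those coordinates $E_\mu(u)$ is a single ring layer. ∎

## A2 Proof for Theorem 4.2

**Lower bound.** Write the first three coordinates as $(a,b,\sigma)$. Any further coordinates are zero in the states named below. Consider the moves

$$A=(e_a,\{a=0,\ b=\sigma\}),\quad B=(e_b,\{b=0,\ a\ne\sigma\}),\quad D=(e_a+e_b,\{a=b=0\}).$$

Set $T=2^{-w-2}$ and $P^*=\exp(T(X_A+X_B))$. Then $\det P^*=e^{-1/8}>2/3$, and all diagonal entries are at least $e^{-T}$. By the Lie product formula and Lemma A2, $P^*$ lies in the closure of $\mathcal M_\infty$. It suffices to show

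$$\operatorname{dist}(P^*,\mathcal M_L)\ge c/L^2. \tag{1}$$

Let $P\in\mathcal M_L$ and $\varepsilon=\|P-P^*\|$. We may assume that $\varepsilon$ is below a small constant, so that Lemma A1(c) applies.

*Step 1: remove all moves except $A$ and $B$.* Under $P^*$, only $a$ and $b$ change, and only from zero to one. A jump by $e_a$ is possible only on $H_A$, a jump by $e_b$ only on $H_B$, and a jump by $e_a+e_b$ only on $H_D$. All codimension-two subspaces have the same size. So every other move $(v,H)$ has a state $x\in H$ with $P^*(x,x+v)=0$. Its total duration is at most $3\varepsilon/2$. Delete these finitely many moves, at cost $O(\varepsilon)$.

The remaining process never returns to a state it has left. Its diagonal entries at $(0,0,0)$, $(0,1,1)$ and $(1,0,0)$ are $e^{-U_A-U_D}$, $e^{-U_A}$ and $e^{-U_B}$. In $P^*$, all three equal $e^{-T}$. Thus $U_A,U_B=T+O(\varepsilon)$ and $U_D=O(\varepsilon)$. Delete $D$ as well, and call the resulting product $P'$.

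*Step 2: measure the staircase.* Let $\alpha_t,\beta_t$ be the accumulated durations of $A,B$ after step $t$. Put

$$J=e^{\beta_L}P'\big((0,0,0),(1,0,0)\big)+e^{\alpha_L}P'\big((0,0,1),(0,1,1)\big).$$

Both entries equal $Te^{-T}$ in $P^*$, so $J=2T+O(\varepsilon)$. In the first transition, $A$ fires and $B$ does not fire afterward. The second transition exchanges their roles. Hence

$$J=\sum_t(e^{-\alpha_{t-1}}-e^{-\alpha_t})e^{\beta_t}+\sum_t(e^{-\beta_{t-1}}-e^{-\beta_t})e^{\alpha_t}.$$

Join the points $(\alpha_t,\beta_t)$ by a staircase that first increases $\alpha$ and then $\beta$ at each step. Put $\ell=\alpha+\beta$ and $y=\alpha-\beta$. Since $\beta_t\ge\beta_{t-1}$,

$$J\ge\int\big(e^{-y}d\alpha+e^{y}d\beta\big)=\int\cosh y\,d\ell-(\cosh y_L-1).$$

On a segment of length $h$, the function $y$ has slope $\pm1$ in $\ell$, so $\int y^2d\ell\ge h^3/12$. There are at most $2L$ segments. Convexity and $\cosh y\ge1+y^2/2$ give

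$$J\ge\ell_L+\frac{\ell_L^3}{96L^2}-(\cosh y_L-1).$$

Now $\ell_L=2T+O(\varepsilon)$ and $y_L=O(\varepsilon)$. This proves (1).

**Strictness and open sets.** If $\mathcal M_{L-1}=\mathcal M_L$, repeated multiplication by $\mathcal M_1$ gives $\mathcal M_\infty=\mathcal M_{L-1}$. This contradicts (1). Choose parameters whose table lies in $\mathcal M_L\setminus\mathcal M_{L-1}$. Since $\mathcal M_{L-1}$ is closed, all nearby parameters also give depth $L$. They include an open set of strictly positive parameters.

**Upper bound.** Give a layer $Q$ the weight $-\log|\det Q|$. We first compress any group of consecutive layers of total weight at most $\eta\le\log(3/2)$ to $O(1)$ layers, with error $O(\eta^3)$.

Apply Lemma A1 to the group. Let $M$ be the number of moves, so that $\sum_\mu U_\mu\le M\eta$. Each step has the expansion

$$R_t=\sum_S Y_S\prod_{\mu\in S}(1-e^{-u_\mu(t)})$$

over sets $S$ of moves. Here row $x$ of $Y_S$ is zero unless all moves in $S$ are enabled at $x$. In that case it is $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\mathbf 1_{x+\sum_{\mu\in S'}v_\mu}$. Thus $Y_\varnothing=I$, $Y_{\{\mu\}}=X_\mu$ and $\|Y_S\|\le2^{|S|}$.

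As a power series in the durations, the product of the steps is dominated coefficientwise, in norm, by $\exp(2\sum_\mu U_\mu)$. Using $X_\mu^2=-X_\mu$, the product therefore equals

$$I+\sum_\mu\Big(U_\mu-\frac{U_\mu^2}{2}\Big)X_\mu+\sum_{\mu\ne\nu}b_{\mu\nu}X_\mu X_\nu+\sum_{\mu<\nu}c_{\mu\nu}Y_{\{\mu,\nu\}}+O(\eta^3),$$

uniformly in the number of steps, where

$$b_{\mu\nu}=\sum_{s<t}u_\mu(s)u_\nu(t),\qquad c_{\mu\nu}=\sum_tu_\mu(t)u_\nu(t).$$

Fix $\mu$ and hold the other durations fixed. The numbers $U_\mu,b_{\mu\nu},b_{\nu\mu},c_{\mu\nu}$ are at most $3M$ linear functions of the non-negative vector $(u_\mu(t))_t$. By Carathéodory's theorem for cones, some non-negative vector with at most $3M$ nonzero entries, all within the old support, gives the same values.

Make this replacement for each $\mu$ in turn. All displayed coefficients are preserved, so the product changes by $O(\eta^3)$. At most $3M^2$ steps now differ from $I$. By Lemmas A1(b) and A2, these steps and the final affine permutation take $O(1)$ layers.

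Finally, let $P\in\mathcal M_\infty$ have $|\det P|\ge\delta$. For a large integer $k$, put $\eta=\log(1/\delta)/k$. Repeatedly remove the longest initial group of weight at most $\eta$, followed by one more layer if any remains. Each completed pair has weight greater than $\eta$. This produces at most $k$ groups and at most $k$ single layers.

Compress the groups and keep the single layers. The depth is $O(k)$ and the error is $O(k\eta^3)=O(k^{-2})$. Take $k$ proportional to $L$, and enlarge $C$ to cover small $L$. ∎

## A3 Proof for Theorem 4.3

### Step 1: Forcing a finite set of moves

Take $m$ *letters*, with $m$ to be fixed in Step 4, and let $w\ge2m$. Name the first $2m$ coordinates $\xi_1,\dots,\xi_m,\sigma_1,\dots,\sigma_m$. Letter $g$ is the move that flips $\xi_g$ on

$$H_g=\{\xi_g=0,\ \ \sigma_g=\xi_1+\cdots+\xi_m\}.$$

Write $e_g$ for its direction. Firing a letter changes the parity of $\xi$. It therefore switches every other unfired letter between enabled and disabled.

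Reachability by successive firings is a partial order on $V$. Matrices supported on this order form an algebra of triangular matrices, which contains the inverse of each of its invertible members.

A *schedule* is a finite list $\gamma=((g_1,d_1),\dots,(g_r,d_r))$ with all $d_j>0$. Its matrix is $[\gamma]=E_{g_1}(d_1)\cdots E_{g_r}(d_r)$. It is supported on reachability, and it lies in $\mathcal M_\infty$ by Lemma A2.

**Lemma A3.** *If $P\in\mathcal M_L$ is supported on reachability and $\det P\ge2/3$, then $P=[\gamma]$ for a schedule with at most $L$ items.*

*Proof.* By triangularity, every diagonal entry is at least $2/3$, so Lemma A1(c) applies. Let $(v,H)$ have positive total duration. Then $x+v$ is reachable from every $x\in H$. So $v$ involves only $\xi$-coordinates, and each of these vanishes on $H$. There can be at most two of them.

If there are two, then $H=\{\xi_g=\xi_h=0\}$. This set contains a state with $\xi=0$ and all $\sigma_i=1$, where nothing is enabled. That is a contradiction. If $v=e_g$, reachability forces $H\subseteq H_g$, and hence $H=H_g$. So only letters occur.

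Suppose distinct letters $g,h$ occur in one step. Choose a state $x$ where both are enabled and all other $\xi_i$ equal one. The step reaches $x+e_g+e_h$ with positive probability, so $P$ does too. This state is unreachable, because firing either letter disables the other. Thus each step contains at most one letter. ∎

### Step 2: Enforcing zero tests

A *register* is specified by a vector $\lambda\in\{0,\pm1\}^m$. Its value is $\lambda\cdot u$, where $u$ lists the durations accumulated by the letters so far. Each letter $g$ *tests* a specified set of registers, all with $\lambda_g=0$.

A schedule is a *legal loop* if, just before each item, the registers tested by its letter are zero, and if all registers are zero at the end. Legal loops are closed under concatenation and under scaling all durations by a positive factor.

**Lemma A4.** *If $[\gamma]=[\gamma']$ and $\gamma'$ is a legal loop, then so is $\gamma$.*

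*Proof.* At a state where only $g$ is enabled, the diagonal entry of $[\gamma]$ is $e^{-U_g}$. The matrix thus determines all total durations, and hence the final register values.

Fix $g$ and $\lambda\in\{0,\pm1\}^m$ with $\lambda_g=0$. Define a state $x$ by setting $\xi_a=0$ exactly when $a=g$ or $\lambda_a\neq0$. Choose $\sigma$ so that $g$ and the letters with $\lambda_a=1$ are enabled, and those with $\lambda_a=-1$ are disabled.

Let $u^j$ be the accumulated durations just before item $j$. For items with $g_j=g$, put

$$\omega_j=e^{-u_g^j}(1-e^{-d_j})>0.$$

These weights sum to $1-e^{-U_g}$.

To reach $x+e_g$, letter $g$ must fire at some item $j$. The letters with $\lambda_a=1$ must not fire before it, and those with $\lambda_a=-1$ must not fire after it. Therefore

$$[\gamma]_{x,\,x+e_g}=\exp\Big(-\sum_{a:\lambda_a=-1}U_a\Big)\sum_{j:g_j=g}\omega_je^{-\lambda\cdot u^j}.$$

Apply this also to $-\lambda$. The matrix then determines

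$$\sum_{j:g_j=g}\omega_j\big(e^{\lambda\cdot u^j}+e^{-\lambda\cdot u^j}-2\big).$$

This sum vanishes exactly when $\lambda\cdot u^j=0$ at every use of $g$. ∎

### Step 3: A common rational target

The next lemma holds for any system of registers and tests. Its first half is the standard dimension argument for groups generated by irreducible families [21].

**Lemma A5.** *There are $\varepsilon_0>0$ and a rational matrix $W$, with $\det W\ge2/3$, that have the following properties. The matrix $W$ is the matrix of a legal loop. For every legal loop $\beta$ with commensurable durations of sum at most $\varepsilon_0$, there is a legal loop $\beta'$ with $[\beta]\,[\beta']=W$.*

*Proof.* For a legal loop $\beta$ with integer durations, define

$$\Phi_\beta(\tau)=\prod_j\big(\tau^{d_j}I+(1-\tau^{d_j})F_{g_j}\big).$$

This matrix polynomial has integer coefficients, equals $I$ at $\tau=1$, and is invertible for $\tau\ne0$. For $0<\tau<1$, it is the matrix of $\beta$ scaled by $-\log\tau$.

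Consider all finite products $\Phi(\tau_1,\dots,\tau_r)=\Phi_{\beta_1}(\tau_1)\cdots\Phi_{\beta_r}(\tau_r)$. The complex Zariski closure of each image is irreducible. Choose $\Phi$ so that this closure, $Z$, has the largest possible dimension $d$.

For any further integer loop $\beta$, the closure for $\Phi_\beta(\tau)\Phi(\tau_1,\dots,\tau_r)$ contains $Z$, and so equals $Z$. Hence $\Phi_\beta(\tau)Z\subseteq Z$. For $\tau\ne0$, the left side is closed and has dimension $d$. It follows that

$$\Phi_\beta(\tau)Z=Z. \tag{2}$$

By generic smoothness in characteristic zero, there is a nonempty Zariski-open set of parameters at which $\Phi$ has differential of rank $d$ and takes its value at a smooth point of $Z$. Choose a rational $\tau^*\in(0,1)^r$ in this set. Take it close enough to $(1,\dots,1)$ that $W=\Phi(\tau^*)$ has determinant at least $2/3$.

We claim that every real $Y\in Z$ near $W$ is the matrix of a legal loop. Select $d$ matrix entries whose differentials along $\Phi$ are independent at $\tau^*$, and let $\rho$ be the projection onto them. These entries are local coordinates on $Z$, so $\rho$ is injective on $Z$ near $W$.

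The real map $\rho\circ\Phi$ is a submersion at $\tau^*$. So there is a real $\tau$ near $\tau^*$ with $\rho(\Phi(\tau))=\rho(Y)$. Injectivity gives $Y=\Phi(\tau)$, which is the matrix of a concatenation of scaled legal loops. This proves the claim.

Finally, a legal loop $\beta$ with commensurable durations is a scaled integer loop. By (2), $[\beta]^{-1}W\in Z$. Also, $\|[\beta]-I\|$ is at most twice the total duration. For small $\varepsilon_0$, the claim therefore applies to $[\beta]^{-1}W$. ∎

### Step 4: Running a counter machine

We use Minsky's theorem [18] in the following form. There is a deterministic two-counter machine for which the set of $n\ge1$ such that it halts from counters $(n,0)$ is many-one equivalent to the halting problem. Each transition increments a counter, decrements a positive counter, or checks that a counter is zero. Let $q_0$ be its initial state and $q_h$ its halting state.

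Group the registers into *blocks*, which will be the vertices of a directed graph.

- Each machine state has a block with registers $(s,c_1,c_2)$.
- An additional *entry block* has three such registers and a *copy* edge to $q_0$.
- Each transition $q\to q'$ becomes a path of three edges through two new blocks, with three and six registers respectively. The edges are the transition's *operation*, a *split*, and a *merge*.

The underlying undirected graph is simple.

Each edge has its own letters, listed below. Primes mark registers of the target block. A letter has coefficient $-1$ in the registers on its left, $+1$ in those on its right, and zero elsewhere.

| Edge | Letters |
|---|---|
| copy | $s\to s'$, $\ c_1\to c_1'$, $\ c_2\to c_2'$ |
| increment $i$ | as copy, with first letter $s\to s'+c_i'$ |
| decrement $i$ | as copy, with first letter $s+c_i\to s'$ |
| zero check $i$ | as copy, without $c_i\to c_i'$ |
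| split | $r\to r'_{(1)}$ and $r\to r'_{(2)}$, for each $r\in\{s,c_1,c_2\}$ |
| merge | $r_{(1)}+r_{(2)}\to r'$, for each $r\in\{s,c_1,c_2\}$ |

An edge letter tests all registers outside its two blocks. Add two *load* letters, which increase $s$ and $c_1$ in the entry block. Add three *drain* letters, each decreasing one register of $q_h$. These five letters test all registers outside their own block. This fixes $m$, and we set $w_0=2m$.

Call the register values *concentrated at $p$* if block $p$ is non-negative and nonzero, and all other blocks are zero.

**Lemma A6.** *Suppose that, at some point in a legal loop, the values are concentrated at a block $p$ other than the entry block and $q_h$. Then the loop continues with a nonempty run of letters from one edge $p\to p'$, after which the values are concentrated at $p'$.*

*Proof.* The loop cannot end here. Its next letter belongs to an edge $e$ incident to $p$, because all other letters test $p$. Take the maximal run of letters of $e$. The target block of $e$ starts non-negative and only increases, so afterward it is non-negative and nonzero.

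After the run, either the loop ends or a letter outside $e$ follows. Since the graph is simple, such a letter tests at least one endpoint of $e$. In both cases the source block of $e$ must now be zero.

Every letter of $e$ decreases a source register and increases none. So the source was nonzero before the run, and it must be $p$. ∎

Represent counters $(n_1,n_2)$ in state $q$ by the values $\kappa(1,n_1,n_2)$ concentrated at $q$, where $\kappa>0$.

To empty this block, an operation edge must use its first letter for total duration $\kappa$. The totals of its other letters are then forced. A decrement needs duration $\kappa(n_i-1)\ge0$ for $c_i\to c_i'$, and a zero check needs $n_i=0$. Thus the block can be emptied exactly when the machine's transition applies. The next block then holds $\kappa(1,n_1',n_2')$, with the updated counters.

The split divides each value into two parts. The merge can empty its source exactly when the parts are equal. The result is $(\kappa/2)(1,n_1',n_2')$ at the next machine state.

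The entry block has no incoming edge, and schedules are finite. Lemma A6 therefore gives:

> **(3)** If a legal loop passes through a represented configuration, then the machine halts from that configuration.

Let $\alpha_n$ be the four-item schedule that loads $\kappa(1,n,0)$ and copies it to $q_0$. Its durations are $\kappa,n\kappa,\kappa,n\kappa$.

If the machine halts on $n$, follow its computation as above, omit items of duration zero, and then drain $q_h$. This gives a schedule $\gamma_n$ for which $\alpha_n\gamma_n$ is a legal loop. Its durations are rational multiples of $\kappa$.

During instruction $k\ge0$, each of the three edges takes total duration at most $\kappa2^{-k}(n+k+2)$. The same bound holds for draining after $k$ instructions. So the total duration of the loop is at most

$$2(n+1)\kappa+3\kappa\sum_{k\ge0}2^{-k}(n+k+2)=(8n+20)\kappa. \tag{4}$$

### Step 5: The reduction

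Fix $W$ and a rational $\varepsilon_0$ from Lemma A5. They are finite constants that do not depend on $n$. Given $n$, choose $\kappa=\log(1+1/K)$ for an integer $K\ge(8n+20)/\varepsilon_0$. Then $e^{-\kappa}$ is rational, so we can compute the rational matrix

$$P_n=[\alpha_n]^{-1}W .$$

Its rows sum to one, it is supported on reachability, and $\det P_n\ge\det W\ge2/3$.

Suppose the machine halts on $n$. By (4) and Lemma A5, there is a legal loop $\beta'$ with $[\alpha_n\gamma_n]\,[\beta']=W$. Hence $P_n=[\gamma_n\beta']\in\mathcal M_\infty$.

Conversely, suppose $P_n\in\mathcal M_\infty$. By Lemma A3, $P_n=[\gamma]$ for some schedule $\gamma$. Then $[\alpha_n\gamma]=W$, so $\alpha_n\gamma$ is a legal loop by Lemma A4. By (3), the machine halts on $n$.

If $P_n$ has a negative entry, it is not in $\mathcal M_\infty$. In that case output a fixed non-affine permutation matrix, which is also outside $\mathcal M_\infty$ by Lemma A1(a). Otherwise output $P_n$. The output is always stochastic, with determinant at least $2/3$ in absolute value.

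For the opposite reduction, Tarski's theorem decides membership in each $\mathcal M_L$. So the rational members of $\mathcal M_\infty$ are recursively enumerable. A computable bound on their depth would turn this enumeration into a decision procedure, so no such bound exists. ∎

## A4 Proofs for Corollary 4.4 and Proposition 5.1

**Recovering the latent table.** Let $Y_1,Y_2,Y_3$ be the indicators of a bit $z$, and suppose their pairwise covariances are nonzero. Then $p=\Pr(z=1)$ lies in $(0,1)$. Write $\mathbb E[Y_i\mid z]=m_i+b_i\tilde z$, where $\tilde z$ is $z$ standardized. Relabel $z$ so that $b_1>0$. Conditional independence gives

$$\mathbb EY_i=m_i,\qquad\operatorname{Cov}(Y_i,Y_j)=b_ib_j\ \ (i\ne j),\qquad \mathbb E\prod_{i}(Y_i-m_i)=b_1b_2b_3\frac{1-2p}{\sqrt{p(1-p)}} .$$

These equations express $m_i$, $b_i$ and $p$ as smooth functions of the observed law. They determine the indicator tables, which are invertible. Inverting one indicator table per bit recovers the joint law of $(z^0,z^L)$, again smoothly.

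If $P$ is invertible and $z^0$ is uniform, no end bit is constant. So this recovery applies in a neighborhood of $\operatorname{obs}(P)$. Relabeling the end bits preserves $\mathcal M_L$.

*Proof of Corollary 4.4.* Part 1 follows from this recovery and Theorem 4.3.

For part 2, the recovery of the conditional table is Lipschitz near $\operatorname{obs}(P^*)$. By (1), the $\ell_1$ distance from $\operatorname{obs}(P^*)$ to $\mathcal N_L$ is at least $c'/L^2$. Approximate $P^*$ by a finite hierarchy with strictly positive tables, closely enough that this distance remains at least $c'/(2L^2)$ and the determinant remains at least $2/3$.

Reject when the empirical law is farther than $c'/(4L^2)$ from $\mathcal N_L$. With $n$ samples, the expected empirical error is $O(n^{-1/2})$ under every law. By Markov's inequality, $n=O(L^4)$ gives both error guarantees.

For part 3, Theorem 4.2 supplies $P'\in\mathcal M_L$ with $\|P-P'\|=O(L^{-2})$. Every cell of $\operatorname{obs}(P')$ has probability at least $10^{-6w}$. Hence

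$$\operatorname{KL}\big(\operatorname{obs}(P)\,\|\,\operatorname{obs}(P')\big)\le\chi^2\big(\operatorname{obs}(P)\,\|\,\operatorname{obs}(P')\big)=O(L^{-4}).$$

The required test makes the total variation distance between the two $n$-sample laws at least $0.9$. Pinsker's inequality gives $n=\Omega(L^4)$. ∎

*Proof of Proposition 5.1.* With strictly increasing widths, the bottom width bounds both the number of levels and their sizes. There are finitely many graphs, and Tarski's theorem applies to each.

For the second statement, we use a flag bit $f$, following the idea of [10], and a scratch bit $h$. Start with $f=0$. For each pair $(x,y)\in V^2$ in turn, do the following.

1. Set $h$ to the indicator of $\{f=0,\ z=x\}$, testing one bit per layer.
2. Replace $h$ by its conjunction with an independent coin of bias $P(x,y)/\sum_{y'}P(x,y')$. The sum runs over $y$ and the targets not yet treated for $x$, and $0/0$ is read as $0$.
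3. Add $h$ to $f$, and to every $z_j$ with $x_j\ne y_j$.

Every update uses at most two parents. An input $x$ is moved exactly once, and it goes to $y$ with probability $P(x,y)$. Finally, discard $f$ and $h$. The construction uses $O(w4^w)$ layers. ∎
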